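# The Price of Minimum Energy in Random Access via Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver must identify $d$ active devices among $n$ from the Boolean OR of their on-off transmissions, seen through a binary symmetric channel. The energy of a device is its weight, the number of tests that it joins. We determine the cost of operating within $k$ of the least possible weight. Fix the flip probability and the target error, and let $d=n^{\theta+o(1)}$ with $0<\theta<1$. We find the least weight up to an additive constant. For $k$ between a large constant and $\log n$, we show that the optimal number of tests in $r$ stages is
$$\Theta\Big(d\log n\cdot(\log n/k)^{1/(2^r-1)}\Big),$$
uniformly in $r$. With one stage, the bound $\Omega(d\log^2 n/k)$ holds even for the number of outcomes that an adaptive decoder reads, however long the codewords are. Hence, at duty cycle $\rho=o(1/d)$, codewords within a factor $1+o(1)$ of the shortest cannot be decoded in $O(d\log n)$ time. For $d=n^{o(1)}$ and $\rho=o(1/d)$, we find the exact first-order trade-off between length and outcomes read.

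## I. INTRODUCTION

A battery-powered sensor can afford few transmissions, while its base station has time and power to spare. It is therefore tempting to design an access protocol for the least possible transmit energy and let the receiver bear the consequences. This paper measures those consequences.

Inan, Kairouz and Özgür [1] model the situation as noisy group testing. Each of $n$ devices has a binary codeword of length $t$ and weight at most $\rho t$, and the receiver sees a noisy OR of the $d$ active codewords. They show that weight $O(\log n)$ suffices under constant noise, with a decoder that examines every device. They also give a faster decoder that costs a factor $\log d$ in length. They ask for tighter bounds on the length, and for efficient decoding at the optimal length.

Under constant noise there is a least weight $w^*$, below which no number of slots is enough. When $\rho d\to0$, minimizing the length amounts to approaching $w^*$. Both questions thus lead to a third: what resources are needed at weight $w^*+k$?

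For $d=n^{\theta+o(1)}$ with $0<\theta<1$, we answer this up to constant factors. The familiar order $d\log n$ no longer suffices. If $k$ is a large constant, the optimal number of tests is of order $d\log^2n$ without feedback, $d\log^{4/3}n$ with two stages, and $d\log^{8/7}n$ with three. Returning to $O(d\log n)$ takes $\log_2\log\log n-O(1)$ stages.

A bound on the number of tests does not bound the decoding time, since a decoder may skip outcomes and choose which ones to skip as it goes. We prove separately that, in the same regime, this freedom saves at most a constant factor. The result cannot be deduced by regarding the decoder as an adaptive tester, because an adaptive tester needs only $O(d\log n)$ tests at the same weight.

Section II defines the model. Section III treats weight, tests and stages, and Section IV treats decoding. Section V lists what remains open.

### A. Related work

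Gandikota et al. [2] showed that weight $o(\log n)$ is insufficient under constant noise. Gebhard et al. [3] compare adaptive and non-adaptive testing under a weight constraint without noise. The closest noisy results are the thresholds of Chen and Scarlett [4] and Coja-Oghlan et al. [5]. Their converses rest on an active device with few tests to itself, many of which are flipped, and we use the same event. Their exact-recovery converses concern particular random designs and are accurate to first order. Ours apply to all designs and resolve the weight to $O(1)$. Hintze et al. [6] treat all designs when $d$ is linear in $n$. Without a weight constraint, one stage already achieves $O(d\log n)$ tests [7], so in our regime further stages improve only the constant [8].

Fast noisy decoders appear in [9]–[12]. We know of no earlier lower bound on decoding in this model that exceeds the cost of adaptive testing. Tchamkerten, Chandar and Caire [13] study energy and adaptive sampling for one asynchronous transmitter.

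Our constructions borrow the threshold decoder of [1], [7], the stage lengths of batched bandit algorithms [14], the singleton bins of [9], and the two-part transmission of bit-mixing coding [10]. Changing the status of one device in order to prove a converse is also the method of [8].

## II. SYSTEM MODEL

The active set $S$ is a uniformly random $d$-subset of $[n]$. A *test* is a set of devices scheduled to transmit in one slot. Its outcome is the indicator that it meets $S$, flipped independently with probability $q$. The error is $\Pr(\hat S\ne S)$.

An *$r$-stage scheme* performs its tests in at most $r$ batches, each chosen from the outcomes of the earlier ones. It has *weight* $w$ if no device ever joins more than $w$ tests, and *uses $m$ tests* if it never performs more than $m$. Randomization is allowed.

The model of [1] is the case $r=1$. A one-stage scheme meets the power constraint $\rho$ at length $t=\max(m,\lceil w/\rho\rceil)$, the remaining slots being silent. Among one-stage schemes with error at most $\epsilon$, let $w^*$ be the least weight and $t^*$ the least length.

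Throughout, $q\in(0,1/2)$ and $\epsilon\in(0,1)$ are fixed, $\log d/\log n\to\theta\in[0,1)$, and $n$ is large. Logarithms are natural, and $\mathrm{KL}$ is the binary divergence. Put
$$\Lambda=\log\frac{1-q}{q},\qquad D=(1-2q)\Lambda .$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, all constants depend only on $q,\epsilon,\theta$.

A deterministic procedure that sees at most $m$ outcomes has at most $2^m$ outputs. Error at most $\epsilon$ therefore requires $m\ge c\,d\log n$, which we call the *counting bound*.

## III. MAIN RESULTS

In this section $0<\theta<1$. All proofs are in the appendices. We first locate the least weight. Let $w_0>0$ and $a_0\in(q,1/2)$ be the unique solution of
$$w_0\,\mathrm{KL}(a_0\|q)=\log\frac{d}{\sqrt{\log n}},\qquad w_0\,\mathrm{KL}(a_0\|1-q)=\log\frac{n}{\sqrt{\log n}}. \tag{1}$$

**Theorem 1:** Let $0<\theta<1$. Then $w^*=w_0+O(1)$. Moreover, every scheme with error at most $\epsilon$, with any number of stages and tests, has weight at least $w_0-O(1)$.

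Feedback thus saves at most a constant number of transmissions in the worst case. Its effect on the number of tests is much larger, as the next two theorems show.

**Theorem 2:** Let $0<\theta<1$, $r\ge1$ and $k\ge0$. If an $r$-stage scheme has weight at most $w^*+k$, has error at most $\epsilon$, and uses $m$ tests, then
$$m\ge c\,d\log n\left(\frac{\log n}{k+1}\right)^{1/(2^r-1)}.$$

**Theorem 3:** Let $0<\theta<1$. There is a constant $k_0$ such that, for all $r\ge1$ and $k_0\le k\le\log n$, some $r$-stage scheme of weight at most $w^*+k$ and error at most $\epsilon$ uses
$$m\le C\,d\log n\left(\frac{\log n}{k}\right)^{1/(2^r-1)}$$
tests.

The constants in both theorems are independent of $r$ and $k$.

The exponent has the following explanation. A transmission that collides with that of another active device gives no evidence that its sender is present. A stage with $m$ tests and $x'$ transmissions per device causes about $dx'^2/m$ collisions per device. A device that has been tested $x$ times can have earned enough credit to absorb only $O(k+x)$ collisions. So $x'$ is at most of order $\sqrt{(k+x)m/d}$, and $r$ steps of this recursion must reach order $\log n$. The main difficulty in Theorem 2 is that feedback might be used to schedule the active devices apart. We show that a few always escape such a schedule, and that these few cause an error.

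For $r=1$ we obtain the extent to which the noisy length bound of [1] can be improved. If $0<\theta<1$ and $\rho d\to0$, then
$$\rho t^*-w^*+1=\Theta(1+\rho d\log n). \tag{2}$$
For the upper bound, take $k=k_0+C\rho d\log n$ in Theorem 3, with $C$ large enough that $m\le w^*/\rho$. For the lower bound, apply Theorem 2 with $m\le t^*=O(\log n/\rho)$. In particular, the factor $\log(1/\rho d)$ gained in [1] without noise is unavailable here.

## IV. DECODING

We now consider one-stage schemes. The decoder has random access to the outcomes and may choose each read from the values already seen. The number of distinct outcomes read is a lower bound on its running time when outcomes are accessed one at a time. This remains true with unlimited preprocessing of the codebook.

**Theorem 4:** Let $0<\theta<1$ and $k\ge0$. For every one-stage scheme of any length, with weight at most $w^*+k$ and error at most $\epsilon$, the expected number of outcomes read is at least
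$$c\,\frac{d\log^2n}{k+1}.$$

Theorem 3 with $r=1$ matches this for $k_0\le k\le\log n$.

The decoding discussion in [1] emphasizes polylogarithmic $d$, for which $\theta=0$. There we can find the leading constant. With $H_2$ the binary entropy, let
$$I(p)=H_2\big(q+(1-2q)p\big)-H_2(q).$$

**Theorem 5:** Let $d=n^{o(1)}$ and $\rho d\to0$. Then $t^*=(1+o(1))\log n/(\rho D)$. Fix $p\in(0,1/2]$ and put
$$t_p=\frac{p\log n}{\rho I(p)},\qquad m_p=\frac{d\log n}{I(p)}.$$

(a) Every one-stage scheme of length at most $(1+o(1))t_p$ and error at most $\epsilon$ reads at least $(1-o(1))m_p$ outcomes in the worst case.

(b) For each fixed $\eta\in(0,1]$, some one-stage scheme of length at most $(1+\eta)t_p$ and error $o(1)$ reads at most $(1+\eta)m_p$ outcomes.

(c) If $\log d=o(\sqrt{\log n})$, the decoder in (b) can run in $O(m_p)$ operations on $O(\log n)$-bit words, with an absolute implied constant. It uses precomputed tables of size $(d\log n)^{O(1)}$, where the exponent depends on $q,p,\eta$.

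**Corollary 1:** Let $0\le\theta<1$ and $\rho d\to0$, and fix $\delta\in(0,1]$. Among one-stage schemes of length at most $(1+\delta)t^*$ and error at most $\epsilon$, the least worst-case number of reads is $\Theta(d\log n/\delta)$, with constants independent of $\delta$.

For $\theta>0$, this follows from (2), Theorems 3 and 4, and $w^*=\Theta(\log n)$. For $\theta=0$, note that $I(0)=0$, $I'(0)=D$, and $I''$ lies between two negative constants. Hence $I(p)=\Theta(p)$ and $pD/I(p)=1+\Theta(p)$ on $(0,1/2]$. Apply Theorem 5 with $p=\Theta(\delta)$. If the lower bound would need $p>1/2$, use the counting bound instead.

Thus length $(1+o(1))t^*$ forces $\omega(d\log n)$ decoding time. When $\log d=o(\sqrt{\log n})$, the optimal time at length $(1+\delta)t^*$ is $\Theta(d\log n/\delta)$. In that range, Theorem 5 removes both the factor $\log d$ in the length and the dependence of the time on $\rho$ from [1, Theorem 4].

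## V. CONCLUSION

For $0<\theta<1$, we determined the order of the number of tests needed near the least weight for every number of stages, and showed that a one-stage decoder must read that many outcomes. The leading constants remain open in this regime. So does the optimal running time: our matching upper bound counts reads, and its decoder still examines all $n$ devices.

## REFERENCES

[1] H. A. Inan, P. Kairouz, and A. Özgür, "Energy-limited massive random access via noisy group testing," *Proc. IEEE ISIT*, 2018.

[2] V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429.

[3] O. Gebhard et al., "Near-optimal sparsity-constrained group testing: Improved bounds and algorithms," *IEEE Trans. Inf. Theory*, 2022.

[4] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884.

[5] A. Coja-Oghlan et al., "Noisy group testing via spatial coupling," arXiv:2402.02895.

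[6] L. Hintze, L. Krieg, O. Scheftelowitsch, and H. Zhu, "Noisy linear group testing: Exact thresholds and efficient algorithms," arXiv:2411.03839.

[7] C. L. Chan, P. H. Che, S. Jaggi, and V. Saligrama, "Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms," arXiv:1107.4540.

[8] J. Scarlett, "Noisy adaptive group testing: Bounds and algorithms," *IEEE Trans. Inf. Theory*, 2019.

[9] S. Cai, M. Jahangoshahi, M. Bakshi, and S. Jaggi, "Efficient algorithms for noisy group testing," *IEEE Trans. Inf. Theory*, 2017.

[10] S. Bondorf, B. Chen, J. Scarlett, H. Yu, and Y. Zhao, "Sublinear-time non-adaptive group testing with $O(k\log n)$ tests via bit-mixing coding," arXiv:1904.10102.

[11] E. Price, J. Scarlett, and N. Tan, "Fast splitting algorithms for sparsity-constrained and noisy group testing," arXiv:2106.00308.

[12] V. Guruswami and H.-P. Wang, "Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding," arXiv:2311.08283.

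[13] A. Tchamkerten, V. Chandar, and G. Caire, "Energy and sampling constrained asynchronous communication," *IEEE Trans. Inf. Theory*, 2014.

[14] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, 2016.

[15] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

## APPENDIX A
## THE PROOF OF THEOREM 1

The bound $w^*\le w_0+O(1)$ is proved in Appendix C. Here we prove the lower bound through three lemmas that are also used later. In all lower bounds we fix the coins of the scheme so that it is deterministic.

The ratio $\mathrm{KL}(\cdot\|q)/\mathrm{KL}(\cdot\|1-q)$ increases strictly from 0 to 1 on $[q,1/2]$. Hence (1) has a unique solution, $a_0$ tends to some $a\in(q,1/2)$, and $w_0=\Theta(\log n)$.

Put $\tau=\log(n/d)/\Lambda$ and $u_1=\tau/(1-2q)$. Define $a_u=(1-\tau/u)/2$ for $u\ge u_1$, and $a_u=q$ for $0<u<u_1$. Let $g(u)=u\,\mathrm{KL}(a_u\|q)$, with $g(0)=0$. For $u\ge u_1$,
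$$u\,\mathrm{KL}(a_u\|1-q)=g(u)+\log(n/d). \tag{3}$$
Subtracting the equations in (1) gives $a_{w_0}=a_0$, so $e^{g(w_0)}=d/\sqrt{\log n}$. Since $g(u)/u$ is nondecreasing, the constant $\gamma=\mathrm{KL}(a\|q)/2$ satisfies
$$|g(u)-g(w_0)|\ge\gamma|u-w_0|\qquad(u\ge0). \tag{4}$$

Let $\Sigma_v$ be the walk from 0 with independent steps equal to $+1$ with probability $1-q$ and $-1$ otherwise.

**Lemma 1:** For integers $0\le u\le w_0$ and reals $0\le x\le\tau/2$,
$$\Pr\Big(\max_{v\le u}\Sigma_v\le\tau-x\Big)\ge\frac cd\,e^{\gamma(w_0-u)-\Lambda x}.$$

*Proof:* By (4), it suffices to prove the lower bound $c(\log n)^{-1/2}e^{-g(u)-\Lambda x}$.

Suppose that $u\ge u_1$. Let $z$ be the largest integer at most $\tau-x$ with the parity of $u$. Given $\Sigma_u=z$, the ballot theorem applied to the reversed walk shows that the walk never exceeds $z$ with probability at least $z/u\ge c$. The fraction of down steps, $(1-z/u)/2$, lies in $[a_u,1/2]$ and exceeds $a_u$ by at most $(x+2)/(2u)$. The derivative of $\mathrm{KL}(\cdot\|q)$ on $[q,1/2]$ is at most $\Lambda$. Stirling's formula now gives the required bound for $\Pr(\Sigma_u=z)$.

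For $u<u_1$, the probability is at least its value at $\lceil u_1\rceil$, where $g=O(1)$. ∎

A test is *solo* for $i\in S$ if $i$ is its only active member. Let $\sigma_i$ be the number of ones minus the number of zeros among the outcomes of the solo tests of $i$. Put $p_0=(1-\epsilon)/2$ and $b=\Lambda^{-1}\log(2/p_0)$, and define
$$\mathcal G=\{\sigma_i>\tau-b\text{ for all }i\in S\}.$$

**Lemma 2:** Every scheme with error at most $\epsilon$ has $\Pr(\mathcal G)\ge p_0$.

*Proof:* Let $P(Y|S)$ be the probability of the complete outcome sequence $Y$ when the scheme is run on $S$. Then $P(Y|S)=e^{\Lambda\sigma_i}P(Y|S\setminus\{i\})$. Each $Y$ is decoded to only one set, so
$$\Pr(\hat S=S,\ \mathcal G^c)\le\frac{e^{\Lambda(\tau-b)}}{\binom nd}\sum_Y\sum_{|S'|=d-1}P(Y|S')=\frac{n\,e^{-\Lambda b}}{n-d+1}\le p_0.$$
The success probability is at least $2p_0$, and the claim follows. ∎

Fix a stage $j$ and the outcomes $h$ of the earlier stages. These determine the tests of stage $j$. Given $x\ge0$, let $L$ be the set of *light* devices, those that joined at most $x$ tests before stage $j$. For any device $i$, let $M_i(S)$ count the stage-$j$ tests that contain $i$ and a member of $S\setminus\{i\}$. Given a real $y$, put
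$$\Phi(S)=\sum_{i\in S\cap L}(M_i(S)-y)_+ .$$

**Lemma 3:** If the weight is $w$, $x+b\le\tau/2$ and $y\ge w-w_0$, then
$$\Pr(\mathcal G\mid S,h)\le\exp\Big(-c\,e^{\gamma(y-w+w_0)-\Lambda x}\,\Phi(S)/d\Big).$$

*Proof:* Give each $i\in S$ an independent copy of the walk, and let its successive steps supply the outcomes of the future solo tests of $i$. No test is solo for two devices, so this produces the correct law even when later tests are adaptive.

A light active device with $M_i>y$ has at most $u=w-M_i\le w_0$ future solo tests, and its score so far is at most $x$. If its walk stays at or below $\tau-b-x$ for $u$ steps, then $\mathcal G$ fails. By Lemma 1, this has probability at least
$$\frac cd\,e^{\gamma(w_0-w+M_i)-\Lambda x}\ge\frac cd\,e^{\gamma(y-w+w_0)-\Lambda x}\,\gamma(M_i-y).$$
These events are independent over $i$, which proves the lemma. ∎

Suppose that $w<w_0$. Take $j=1$, $x=0$ and $y=w-w_0$. Then $\Phi(S)\ge d(w_0-w)$, so Lemmas 2 and 3 give $p_0\le e^{-c(w_0-w)}$. Hence $w\ge w_0-O(1)$. ∎

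## APPENDIX B
## THE PROOF OF THEOREM 2

If $k>\log n$ or $r>\log\log n$, the counting bound suffices. Assume otherwise, so that $w=O(\log n)$. Put $\mu=m/d$. Choose a constant $0<c_1\le\min(\theta,1-\theta)/(8\Lambda)$ small enough that the counting bound gives $c_1\log n\le\mu$.

Keep the notation of Lemma 3, and let $V(S)$ count the stage-$j$ tests that meet $S\cap L$. The next lemma limits how well feedback can prevent collisions.

**Lemma 4:** Let $0\le x\le c_1\log n$, $y\ge1$ and $0<\eta\le1$. Put $B=e^{2\Lambda x}$ and $\phi=d\eta^2/(4B^2)$. The probability that
$$|S\cap L|\ge d/2,\qquad V(S)\ge\sqrt{3dym},\qquad \Phi(S)\le\phi \tag{5}$$
all hold is at most $\eta+n^{-c}$.

*Proof:* We first exclude small $L$. Put $d_1=\lceil d/2\rceil$ and $n_1=\lfloor n/(16B)\rfloor$. Deleting $d_1$ light devices from $S$ changes $P(h|S)$ by a factor of at most $B^{d_1}$. Summing over the remaining set, over $h$, and over the deleted subset of $L$ gives
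$$\Pr\big(|S\cap L|\ge d/2,\ |L|\le n_1\big)\le B^{d_1}\frac{\binom n{d-d_1}\binom{n_1}{d_1}}{\binom nd}\le\Big(\frac{8Bn_1}{n}\Big)^{d_1}\le2^{-d_1}.$$

Now fix $h$ with $|L|\ge n/(16B)$, so that $|L|\ge2d$. Let $\pi$ be the posterior law of $S$, let $\mathcal A$ be the family of sets satisfying (5), and let $\alpha=\pi(\mathcal A)$. Exchanging one light device for another changes $\pi(S)$ by a factor of at most $B$.

Fix $i\in L$. In any set containing $i$, we can exchange $i$ for at least $|L|-d$ light devices, and each resulting set arises in at most $d$ ways. Hence
$$\pi(i\in S)\le 2Bd/|L|. \tag{6}$$

We shall bound from both sides the quantity
$$\Psi=\sum_{S\in\mathcal A}\pi(S)\sum_{i\in L\setminus S}(M_i(S)-y)_+ .$$

*Lower bound.* Draw $S,\tilde S$ independently from $\pi$. Let $N$ count the stage-$j$ tests that meet both $S\cap L$ and $\tilde S\cap L$. By Cauchy–Schwarz over the at most $m$ tests $T$,
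$$\mathbb E\big[N\,\mathbf 1_{S,\tilde S\in\mathcal A}\big]=\sum_T\pi(S\in\mathcal A,\ T\cap S\cap L\ne\emptyset)^2\ge3\alpha^2dy.$$
On the other hand,
$$N\le dy+w|S\cap\tilde S\cap L|+\sum_{i\in(\tilde S\cap L)\setminus S}(M_i(S)-y)_+ .$$
Applying (6) to $\tilde S$ in the last two terms yields
$$\alpha^2y\le B(wd+\Psi)/|L|. \tag{7}$$

*Upper bound.* Take $S\in\mathcal A$ and $i\in L\setminus S$. At most $w$ devices are the only member of $S$ in some stage-$j$ test containing $i$. So there are at least $d/2-w\ge d/4$ choices of $l\in S\cap L$ for which $S^*=(S\setminus\{l\})\cup\{i\}$ satisfies $M_i(S^*)=M_i(S)$.

Also $\Phi(S^*)\le\phi+2w$. Indeed, deleting $l$ increases no term, the new term is at most $w$, and each test of $i$ creates a new collision for at most one other device. Given $S^*$ and $i$, there are at most $|L|$ choices of $l$. Summing over the triples $(S,i,l)$ gives
$$\frac d4\,\Psi\le B|L|\sum_{S^*:\,\Phi(S^*)\le\phi+2w}\pi(S^*)\Phi(S^*)\le B|L|(\phi+2w).$$

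Substituting into (7) and using $y\ge1$, we obtain
$$\alpha^2\le\eta^2+16B^2wd/n+8B^2w/d.$$
Since $B^2\le n^{\min(\theta,1-\theta)/2}$, the last two terms are polynomially small. ∎

Let $K\ge1$ be a large constant, and define
$$\eta_j=\frac{p_0}{8(r-j+1)^2},\qquad x_0=\max(1,w-w_0),\qquad x_j=5K\eta_j^{-2}\sqrt{\mu x_{j-1}}.$$
Then $\sum_j\eta_j<p_0/4$. We claim that $x_r>c_1\log n$.

Suppose not. Since $\mu\ge c_1\log n$, any term above $c_1\log n$ would force all later terms above it. Thus $x_0\le x_1\le\dots\le x_r\le c_1\log n$.

Let $\mathcal H_j$ be the event that at least $(1-\eta_1-\dots-\eta_j)d$ active devices join at most $x_j$ tests in the first $j$ stages. The event $\mathcal H_0$ always holds. At stage $j$, take $x=x_{j-1}$, $\eta=\eta_j$ and $y=Kx/\eta$.

If $\Phi(S)>\phi$, then Lemma 3 and $w-w_0\le x$ give
$$\Pr(\mathcal G\mid S,h)\le\exp\big(-c\,\eta^2e^{\gamma(y-x)-5\Lambda x}\big)\le\eta,$$
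provided that $K$ is large enough. One choice of $K$ works for all $x\ge1$ and $\eta\le1$.

By Lemma 4, outside a further event of probability $\eta+n^{-c}$, the conditions $\mathcal H_{j-1}$ and $\Phi(S)\le\phi$ imply $V(S)<\sqrt{3dym}$. The light active devices then make at most
$$V(S)+dy+\phi\le d\big(\sqrt{3y\mu}+2y\big)$$
transmissions in stage $j$. By Markov's inequality, all but $\eta d$ of them finish the stage having joined at most
$$x+\big(\sqrt{3y\mu}+2y\big)/\eta\le x_j$$
tests, where we used $x\le\mu$. Therefore
$$\Pr(\mathcal G\cap\mathcal H_{j-1}\cap\mathcal H_j^c)\le2\eta_j+n^{-c}.$$

The events $\mathcal G$ and $\mathcal H_r$ are disjoint, because $x_r\le\tau-b$. Summing over $j$ gives $\Pr(\mathcal G)\le p_0/2+o(1)$, contrary to Lemma 2. This proves the claim.

Unrolling the recursion,
$$c_1\log n<x_r=\mu^{1-2^{-r}}x_0^{2^{-r}}\prod_{j=1}^r\big(5K\eta_j^{-2}\big)^{2^{j-r}}.$$
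The product is bounded independently of $r$, since $\sum_{i\ge0}2^{-i}\log(i+1)$ converges. Theorem 1 gives $x_0\le C(k+1)$. Solving for $\mu$ completes the proof. ∎

## APPENDIX C
## THE PROOF OF THEOREM 3

We construct a scheme of weight $w=\lceil w_0\rceil+k$ for every integer $k$ between a large constant and $\log n$. The case $r=1$ gives $w^*\le w_0+O(1)$. Since $w^*\ge w_0-O(1)$, using the construction with $\lfloor k/2\rfloor$ then proves the theorem.

*Stage lengths.* Put $\mu=w(w/k)^{1/(2^r-1)}$ and $\xi_j=2^{j-r}\mu(k/\mu)^{2^{-j}}$ for $0\le j\le r$. Then
$$\xi_0\le k,\qquad \xi_r=w,\qquad \xi_j\ge2\xi_{j-1},\qquad \xi_j^2/\xi_{j-1}=2^{j-r+1}\mu.$$
Delete the terms that are at most $k$, round the others up, and put $k$ in front. This gives integers $k=x_0<x_1<\dots<x_s=w$, with $s\le r$, such that
$$x_0+\dots+x_j\le5x_j,\qquad\sum_{j=1}^s x_j^2/x_{j-1}\le16\mu. \tag{8}$$

*Scheme.* Let $\beta<\beta'$ trisect $[q,a]$, put $\kappa=(\beta-q)^2$, and let $\zeta>0$ be a small constant. There are $w$ rounds, and stage $j$ ends after round $x_j$.

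In stage 1 every device is a *leader*. In stage $j\ge2$, a device is a leader if at most $\beta x_{j-1}$ of its outcomes so far are zeros. Each round of stage $j$ has $H_j=\lceil dx_j/(\zeta x_{j-1})\rceil$ tests for the leaders and another $H_j$ for the other devices. Each device joins one test of its class, independently and uniformly. By (8), there are $O(d\mu)$ tests in total.

A device is declared active if fewer than $wa_w$ of its $w$ outcomes are zeros.

*Active devices.* The number $a_w$ is bounded away from $q$ and $1-q$. Each binomial tail below is therefore at most a constant times its largest term. Stirling's formula, (3) and (4) give
$$d\Pr\big(\mathrm{Bin}(w,q)\ge wa_w\big)+n\Pr\big(\mathrm{Bin}(w,1-q)<wa_w\big)\le Ce^{-\gamma k}. \tag{9}$$
The outcomes of an active device are independently zero with probability $q$. So the probability of missing any active device is at most $Ce^{-\gamma k}$.

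By Hoeffding's inequality, an active device is a non-leader in stage $j\ge2$ with probability at most $e^{-2\kappa x_{j-1}}$. Let $\mathcal F$ be the event that each such stage has at most $de^{-\kappa x_{j-1}}$ active non-leaders. Markov's inequality gives $\Pr(\mathcal F^c)\le Ce^{-\kappa k}$.

*Inactive devices.* Fix an inactive device and a possible sequence $z\in\{0,1\}^w$ of its outcomes. Let $P_0$ be the i.i.d. Bernoulli$(q)$ law. Put $\ell(z)=x_{J-1}$, where $J$ is the last stage in which $z$ makes the device a leader.

Given the past, its next outcome is zero with probability at most $1-q$. It is one with probability at most $q+\nu\le qe^{\nu/q}$, where $\nu$ is the number of active devices in its class divided by $H_j$. The sum of $\nu$ over stage $j$ is at most $\zeta x_{j-1}$ for a leader. On $\mathcal F$, it is at most $\zeta x_{j-1}e^{-\kappa x_{j-1}}$ for a non-leader. Each condition defining $\mathcal F$ is determined before its stage begins, so the chain rule and (8) give
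$$\Pr(z,\mathcal F)\le C\,P_0(z)\,e^{5\zeta\ell(z)/q}. \tag{10}$$

We sum (10) over the accepted sequences. Those with fewer than $\beta'w$ zeros contribute at most
$$C\exp\big(5\zeta w/q-w\,\mathrm{KL}(\beta'\|1-q)\big)=o(1/n)$$
for small $\zeta$, by (1) and $\beta'<a$.

For the others, condition on the number of zeros, which is at least $\beta'w$. Under $P_0$ their positions are uniform. By Hoeffding's inequality for sampling without replacement, the first $x$ positions contain at most $\beta x$ zeros with probability at most $e^{-2\kappa x}$. For small $\zeta$, the conditional mean of $e^{5\zeta\ell(z)/q}$ is thus at most
$$e^{5\zeta k/q}+\sum_{x\ge1}e^{(5\zeta/q-2\kappa)x}\le Ce^{\gamma k/2}.$$
By (9), these sequences contribute at most $Ce^{-\gamma k/2}/n$.

The total error is at most $Ce^{-ck}+o(1)$, which is below $\epsilon$ once $k$ exceeds a constant. ∎

## APPENDIX D
## THE PROOF OF THEOREM 4

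Stop the decoder after $2/(1-\epsilon)$ times its expected number of reads. Its error is then at most $\epsilon'=(1+\epsilon)/2$. It therefore suffices to consider a deterministic scheme with error at most $\epsilon'$ that reads at most $m$ outcomes. We apply Lemmas 2 and 3 with $\epsilon'$, noting that $w_0$ does not depend on the error. By the counting bound we may assume $k\le\log n$, and we may clearly assume $m\le d\log^2n$.

*Step 1: Large tests are scarce.* Let $\bar M=d^{-1}\sum_{i\in S}M_i(S)$. Lemmas 2 and 3, with $x=0$ and $y=w-w_0$, show that $\bar M\le w-w_0+C$ with probability bounded away from zero.

Exchanging one device changes $\bar M$ by at most $2w/d$. Exposing the members of $S$ one at a time therefore gives $\mathrm{Var}(\bar M)\le4w^2/d=o(1)$. Hence $\mathbb E\bar M\le C(k+1)$. Expanding this expectation over the tests $T$ gives
$$\sum_T|T|\Big(1-e^{-(|T|-1)(d-1)/(n-1)}\Big)\le Cn(k+1). \tag{11}$$

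*Step 2: The tests read must cover the population many times.* Put
$$\chi=\frac{q^2}{1-q}+\frac{(1-q)^2}{q}>1,\qquad x=\Big\lfloor\frac{\log d}{2\log\chi}\Big\rfloor=\Theta(\log n).$$
For $i\in S$, consider the first $x$ solo tests of $i$ that the decoder reads, or all those it reads if there are fewer. Let $Z_i$ be the product over these tests of $q/(1-q)$ for an outcome 1 and $(1-q)/q$ for an outcome 0.

Given $S$, each read multiplies at most one of these products by a fresh factor with mean 1 and second moment $\chi$. Hence $\mathbb EZ_i=1$, $\mathbb EZ_iZ_l=1$ for $i\ne l$, and $\mathbb EZ_i^2\le\chi^x\le\sqrt d$. The average $\bar Z=d^{-1}\sum_{i\in S}Z_i$ has variance at most $d^{-1/2}$, so
$$\mathbb E\big[\bar Z\,\mathbf 1_{\hat S=S}\big]\ge1-\epsilon'-o(1). \tag{12}$$

The left side is the success probability in the following experiment. Draw a uniform $(d-1)$-set $S'$ and a uniform $i\notin S'$. Run the decoder on $S'\cup\{i\}$, but suppress the transmission of $i$ in the first $x$ of its solo tests that are read.

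Couple this with a run on $S'$ alone, using the same noise, and let $\mathcal R$ be the set of tests read in that run. If $i$ belongs to at most $x$ tests of $\mathcal R$, the two runs coincide. Given $S'$, the run on $S'$ is independent of $i$, so it outputs $S'\cup\{i\}$ with probability at most $1/(n-d+1)$. By (12), $i$ must belong to more than $x$ tests of $\mathcal R$ with probability at least $1-\epsilon'-o(1)$. Some realization of $\mathcal R$ therefore satisfies
$$|\mathcal R|\le m,\qquad\sum_{T\in\mathcal R}|T|\ge c_2\,n\log n$$
for a constant $c_2>0$.

*Step 3: Comparison.* Tests of size at least $s_0=c_2n\log n/(2m)$ contribute at least $c_2n\log n/2$ to the last sum, and $s_0\ge2$. For these tests, the factor in parentheses in (11) is at least $c\min(1,d\log n/m)$. By the counting bound, this is at least $c\,d\log n/m$. Thus (11) gives $d\log^2n/m\le C(k+1)$. ∎

## APPENDIX E
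## THE PROOF OF THEOREM 5

*Part (a).* We use the standard converse for a channel with an input cost; compare [15]. By adding reads of empty tests, assume that exactly $m$ outcomes are read. Let $X_v$ and $Y_v$ be the noiseless and noisy values at the $v$th read. Let $W$ be the channel, let $Q$ be the Bernoulli$(q+(1-2q)p)$ law, and put
$$Z=\sum_{v\le m}\log\frac{W(Y_v|X_v)}{Q(Y_v)}.$$
Each sequence of values read is decoded to one set, so $\Pr(\hat S=S,\ Z\le z)\le e^z/\binom nd$ for every $z$.

The summands are bounded. Given $S$ and the past, the $v$th has mean $I(p)+(X_v-p)I'(p)$. Also $\sum_vX_v\le dw$ and $I'(p)\ge0$. Chebyshev's inequality for the centered sum gives
$$\log\binom nd\le m\big(I(p)-pI'(p)\big)+dwI'(p)+O(\sqrt m).$$
Here $I(p)-pI'(p)>0$ and $\log\binom nd=(1-o(1))d\log n$. Substituting $w\le(1+o(1))p\log n/I(p)$ proves (a).

The same argument with $p=0$ has at most $dw$ nonzero summands, and gives $\log\binom nd\le dwD+O(\sqrt{dw})$. Hence $t^*\ge(1-o(1))\log n/(\rho D)$. The matching upper bound follows from (b) as $p,\eta\to0$.

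*Part (b).* Give each device an independent uniform address in $[A]$, where $A=\lceil d\log n\rceil^2$. Then $\log A=o(\log n)$, and the active devices have distinct addresses with probability $1-o(1)$.

A preamble identifies the active addresses. It has $C\log A$ rounds of $2d$ slots. Each address is assigned one uniform slot per round, in which its devices transmit. An active address sees a one with probability $1-q$, and an inactive address with probability at most $1/2$. For large $C$, a threshold between these values misclassifies each address with probability at most $A^{-2}$. The preamble costs weight $o(\log n)$ and $o(d\log n)$ reads. The decoder halts unless it finds exactly $d$ addresses.

Each device then sends its identity as $J=\lceil\log n/\log N\rceil$ digits in base $N=A^K$, where $K$ is a large integer constant. Each digit is encoded with a code of length $\ell=\lceil(1+\eta/2)\log N/I(p)\rceil$ and weight at most $(1+\eta/4)p\ell$. We need the code to have maximal error at most $e^{-c_3\ell}$, even if any $c_3\ell$ further outputs are altered. Here $c_3>0$ depends only on $q,p,\eta$.

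To obtain such a code, draw $2N$ i.i.d. Bernoulli$(p)$ words. Decode by comparing their information densities with $\ell(I(p)-2\xi)$, for a small constant $\xi>0$. Except with exponentially small probability, the true word meets the weight bound, its density exceeds $\ell(I(p)-\xi)$, and all other densities are below $\ell(I(p)-3\xi)$. Altering $c_3\ell$ outputs changes each density by less than $\xi\ell$ when $c_3$ is small. Fixing a good codebook and discarding its worse half gives the code. Choose $K$ so that $e^{-c_3\ell}\le1/A$.

Allot to each of the $J\ell$ code symbols a block of
$$H=\big\lceil d\min\big(\log n,(\rho d)^{-1/2}\big)\big\rceil$$
slots. Assign each address an independent uniform slot in each block. A device transmits there when its symbol is 1, and the receiver reads only the slots of the detected addresses.

Such a slot is shared with another active address with probability at most $d/H=o(1)$, independently over blocks. So a given digit has more than $c_3\ell$ shared slots with probability at most $2^\ell(d/H)^{c_3\ell}\le1/A$. There are $dJ=o(A)$ digits, so the total error is $o(1)$.

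The number of reads is at most $(1+\eta/2+o(1))m_p$. The weight is at most $\big((1+\eta/2)(1+\eta/4)+o(1)\big)\rho t_p$. The number of slots used is $o(\log n/\rho)$, because $\rho H\to0$. Padding with silent slots therefore gives length at most $(1+\eta)t_p$.

*Part (c).* Store the slot assignments and the decoding map of the code in tables, all of size $A^{O(1)}$. The identities are then recovered with a constant number of operations per read. It remains to avoid examining all $A$ addresses.

Add $C\log A$ rounds, each with $2d$ bins of $C\log A$ slots. In each round, every address is assigned a uniform bin. Its devices send the address there, using a fixed code with error at most $1/A$ on the binary symmetric channel. With probability $1-o(1)$, every active address is alone in its bin in some round and is decoded correctly in the first such round.

Decoding every bin by table lookup gives $O(d\log A)$ candidates, and we apply the preamble threshold only to them. These additions cost weight $O(\log^2A)$, and $O(d\log^2A)$ slots, reads and operations. If $\log d=o(\sqrt{\log n})$, then $\log^2A=o(\log n)$, so all these costs are negligible. ∎
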